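# A GAUSSIAN REDUCTION FOR INFERENCE ON TREATMENT BY COVARIATE INTERACTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Exact inference after variable selection is available mainly in the Gaussian linear model with known variances. We show that the search for treatment by covariate interactions can be reduced to that model, even with far more covariates than patients. We assume bounded data, overlap, non-degenerate covariates and errors, and a treatment effect that is linear in at most $K$ of the $p$ covariates. Either the propensity score or the main effect must lie in a specified class with metric entropy $D_0$. Neither the other function nor the error variance is modeled. We construct weights and pseudo-outcomes for which the sandwich and model-based covariances agree entrywise in the limit. Every procedure for the resulting Gaussian model with at most $e^L$ possible outputs then has a counterpart for the observed data with asymptotically the same output law in total variation. This holds uniformly in the coefficients, provided that $a=KL\log(np)$ satisfies $a=o(n^{1/6})$ and $aD_0\log n=o(n^{1/2})$. It fails for $L$ of order $n$. The counterpart may be expensive to compute, but for forward selection and the lasso it is the original procedure with a vanishing perturbation. With $L=K\log(np)$, this gives a doubly robust sequential test that asymptotically controls the familywise error rate, or the ordered false discovery rate, over the whole selection path.

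*Key words and phrases:* Comparison of experiments; Double robustness; Forward stepwise testing; Multicalibration; Personalized medicine; Selective inference.

## 1. Introduction

An investigator who wants to tailor a treatment usually screens many baseline covariates and reports the few that appear to modify its effect. The report should come with an error guarantee that accounts for the screening. Qian, Chakraborty, Maiti and Cheung (2019) proposed a doubly robust forward stepwise test for this purpose. Their theory treats one step at a time, with the dimension and the coefficients held fixed. They left open both a diverging dimension and error control over the whole path.

In the Gaussian linear model such questions have exact answers. Lee et al. (2016) gave confidence intervals after the lasso. Fithian et al. (2015) constructed forward stepwise p-values that are independent under the null, as the stopping rule of G'Sell et al. (2016) requires. Barber and Candès (2015) controlled the false discovery rate among the selected variables.

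Extensions have mostly been obtained one procedure at a time. Tibshirani et al. (2018) established uniform validity of truncated Gaussian tests in fixed dimension and gave a counterexample in high dimension. Tian and Taylor (2017) allowed $p>n$, with known variances and an assumed lower bound on the width of the truncation interval. Tian and Taylor (2018) and Perry, Panigrahi and Witten (2026) used added noise. For effect modification, Zhao, Small and Ertefaie (2022) treated the lasso when both nuisance functions are consistently estimated. Nakamura (2026) treated interaction trees with known unequal variances.

Interaction analysis faces an obstacle that a central limit theorem does not remove. Any unmodeled part of the main effect enters the error, so the error variance is an unknown function of all the covariates. At best the score vector $S$ is approximately $N(G\theta,\Omega)$, where the Gram matrix $G$ differs from the covariance $\Omega$. Gaussian methods for a submodel $J$ rely on the sufficiency of $S_J$, which comes from the identity $\Omega=G$. Without it, the sufficient statistic involves $\Omega^{-1}$, which cannot in general be estimated when $p>n$. Nor can the variance function.

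The present paper removes this obstacle and then transfers the Gaussian theory as a whole. We first restore the identity $\Omega=G$ entrywise, without estimating the variance function consistently and with only one nuisance model correct. We then prove that any Gaussian procedure whose output is not too long can be imitated from the observed data. No condition is placed on how the procedure selects variables, and no minimum signal strength or separation between competing covariates is needed. Finally we make the imitation explicit for forward selection, which answers both questions of Qian et al. under the assumptions of Section 2.

Several ideas are borrowed. The weights are computed by defensive forecasting (Vovk, Takemura and Shafer, 2005), and the conditions they satisfy are forms of multicalibration (Hébert-Johnson et al., 2018; Jung et al., 2021). Calibration was used for doubly robust inference on a scalar by Liu, Wang and Wang (2023) and van der Laan, Luedtke and Carone (2024). Our efficiency argument parallels omniprediction (Gopalan et al., 2022), and Young and Shah (2024) learn weights that minimize a sandwich variance. Passing from Bayes risks to the imitation of a procedure is the randomization criterion of Le Cam (1964) and Torgersen (1970). We combine it with the Lindeberg method in the form used by Chatterjee (2006); see also Chernozhukov, Chetverikov and Kato (2013).

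Section 2 constructs the calibrated regression. Section 3 gives the reduction and shows that some bound on the output is necessary. Section 4 presents the sequential test, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Calibrated Regression for Interaction Effects

### 2.1 Model and assumptions

We observe independent copies of $O=(X,A,Y)$, where $X=(X_0,\dots,X_p)^{\mathsf T}$ has $X_0=1$, $A\in\{0,1\}$ is the treatment and $Y$ is the outcome. Put
$$\pi_a(x)=P(A=a\mid X=x),\qquad \mu_a(x)=E(Y\mid X=x,A=a),\qquad \tau=\mu_1-\mu_0 .$$
Thus $\mu_0$ is the main effect. In the absence of unmeasured confounding, $\tau$ is the conditional treatment effect.

The data are divided into a main sample of size $n$ and a pilot sample of size $N\le n$. One may take $N=\lceil n/\log n\rceil$. Fix an integer $1\le K<p$ and a known constant $B\ge2$. Throughout, $c$ and $C$ are positive constants that depend only on $B$, and $\|\cdot\|_\infty$ is the largest absolute entry of a vector or matrix.

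Working models are represented by a finite list $\mathcal F$ of functions of $x$, bounded by $3B$ and chosen independently of both samples. Let
$$\ell=\log(np),\qquad \kappa=K\ell,\qquad D=\log(np|\mathcal F|),\qquad \delta=(D/N)^{1/2}.$$
The error with which the list represents a function $f_*$ is
$$\operatorname{err}(f_*)=\min_\lambda\Big\{E\Big|\sum_{f\in\mathcal F}\lambda_f f(X)-f_*(X)\Big|+\delta\sum_{f\in\mathcal F}\lambda_f\|f-f_*\|_{L_2}\Big\},$$
where $\lambda$ ranges over probability vectors. We assume the following.

**(A1)** Almost surely $|X_j|\le B$, $|Y|\le B$, $\pi_a(X)\ge1/B$ and $\operatorname{Var}(Y\mid X,A)\ge1/B$. Also $E(XX^{\mathsf T})\succeq I/B$.

**(A2)** $\tau(x)=x^{\mathsf T}\beta$, and at most $K$ of $\beta_1,\dots,\beta_p$ are nonzero.

**(A3)** For a specified $\zeta\ge0$, we have $\operatorname{err}(\tau)\le\zeta$ and $\min\{\operatorname{err}(1/\pi_a),\operatorname{err}(\mu_a)\}\le\zeta$ for $a=0,1$.

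Write $\theta=n^{1/2}\beta$, $r=(\zeta+\delta^2)^{1/2}$ and $\rho=n^{1/2}r^2$.

**Remark 1.** Assumption (A3) is double robustness. Suppose a class of propensity scores and a class of main effects each have a $1/n$-net in the supremum norm with at most $e^{D_0}$ elements. Let $\mathcal F$ contain $1/q$, $1/(1-q)$, $h$, $l$ and $h+l$, truncated at $\pm3B$. Here $q$ and $h$ range over the two nets, and $l$ ranges over a $1/n$-net of the functions allowed by (A1) and (A2). If either class is correct, (A3) holds with $\zeta=C/n$ and $D\le C(D_0+\kappa)$. We need not know which class is correct. With the pilot size above,
$$\rho\le Cn^{-1/2}(D_0+\kappa)\log n .$$

**Remark 2.** Convex combinations allow much shorter lists. Suppose $f_*(x)=x^{\mathsf T}\gamma$ is one of the functions in (A3), and an independent estimate satisfies $\|\hat\gamma-\gamma\|_1\le R\le1/2$. Then the $2(p+1)$ functions $x^{\mathsf T}\hat\gamma\pm Rx_j$ give $\operatorname{err}(f_*)\le2BR\delta$.

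### 2.2 The calibration algorithm

A *forecast* is a point $z=(m_0,m_1,\omega_0,\omega_1,t,v)$ of the box
$$\mathcal Z=[-B,B]^2\times[1,B]^2\times[-4B^2,4B^2]\times[1/B,64B^4].$$
It defines the augmented inverse probability weighted pseudo-outcome (Robins, Rotnitzky and Zhao, 1994)
$$\tilde Y=\sum_{a=0}^1(2a-1)\{m_a+1_{A=a}\,\omega_a(Y-m_a)\}.\tag{2.1}$$
The coordinates $m_a$ and $\omega_a$ stand in for $\mu_a$ and $1/\pi_a$. The coordinates $t$ and $v$ stand in for the conditional mean and variance of $\tilde Y$. Each coordinate has a residual:
$$R_{m_a}=1_{A=a}(Y-m_a),\quad R_{\omega_a}=1-1_{A=a}\omega_a,\quad R_t=\tilde Y-t,\quad R_v=(\tilde Y-t)^2-v .$$

A *test function* $\chi(x,z)$ is a product of at most seven factors, with repetition allowed, taken from
$$x_j,\quad f(x),\quad f(x)-z_b,\quad \omega_0,\quad \omega_1,\quad 1/v,$$
where $0\le j\le p$, $f\in\mathcal F$ and $b$ is one of the six coordinates. A *bet* is a triple $e=(\chi,b,\gamma)$ with $\gamma\in\{\pm\gamma_02^{-i}:0\le i\le\log_2N\}$. The constant $\gamma_0$ is chosen so that always $|\gamma\chi R_b|\le1/2$.

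Give each bet capital $W_e=1$. For the pilot observations $u=1,\dots,N$, do the following.

1. Form $g_u(x,z)=\sum_eW_e\gamma\chi(x,z)\mathbf 1_b\big/\sum_eW_e$, where $\mathbf 1_b$ is the $b$th unit vector in $\mathbb R^6$.
2. Define $z_u(x)$ as the first point $z$ in a fixed grid on $\mathcal Z$, of mesh $c/N$, such that
$$g_u(x,z)^{\mathsf T}(z'-z)\le1/N\quad\text{for all }z'\in\mathcal Z.\tag{2.2}$$
3. Multiply each $W_e$ by $1+\gamma\chi R_b$, evaluated at the $u$th pilot observation and its forecast under $z_u$.

The point in step 2 exists (Appendix A), and the computation is polynomial in $n$, $p$ and $|\mathcal F|$.

For each patient $i$ in the main sample, draw $U_i$ independently and uniformly from $\{1,\dots,N\}$. The forecast $z_{U_i}(X_i)$ gives a pseudo-outcome $\tilde Y_i$ and a working variance $v_i$. The score and Gram matrix of the weighted regression are
$$S=n^{-1/2}\sum_{i=1}^nX_i\tilde Y_i/v_i,\qquad G=n^{-1}\sum_{i=1}^nX_iX_i^{\mathsf T}/v_i .$$
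Let $\mathcal D$ consist of the pilot sample and all pairs $(X_i,U_i)$, and let $\Sigma=E(G\mid\text{pilot})$.

**Theorem 1.** *Assume (A1)–(A3) and $\rho\le1$. There is an event $\mathcal E$, determined by $\mathcal D$ and of probability at least $1-C/n$, on which the following hold.*

*i) $\|E(S\mid\mathcal D)-G\theta\|_\infty\le C\rho$.*

*ii) $\|\operatorname{Cov}(S\mid\mathcal D)-G\|_\infty\le Cr$, $\|G-\Sigma\|_\infty\le Cr$ and $\Sigma\succeq cI$.*

*iii) Suppose also that $\operatorname{err}(1/\pi_a)\le\zeta$ for $a=0,1$. Take $w,f_0,f_1\in\mathcal F$ with $w\ge B^{-2}$, and let $\tilde Y'$ be (2.1) with $m_a=f_a$ and $\omega_a=1/\pi_a$. For every index set $J$ with $|J|\le K+1$, and $H=E(wX_JX_J^{\mathsf T})$,*
$$\Sigma_{JJ}^{-1}\preceq H^{-1}E\{w^2\operatorname{Var}(\tilde Y'\mid X)X_JX_J^{\mathsf T}\}H^{-1}+CKrI .$$

**Remark 3.** Part ii) is the restored information identity. It does not require $v_i$ to be close to the variance of $\tilde Y_i$.

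**Remark 4.** Part iii) shows that the identity costs no efficiency when the propensity model is correct, as in a trial. The first term on the right is the sandwich variance of a competing weighted estimator in a correct submodel $J$. The regression that Qian et al. use for trials, with working mean $\tilde\phi$, has the variance given by $w=\pi_0\pi_1$ and $f_a=\tilde\phi+(a-\pi_1)\tau$. It is therefore matched or improved upon whenever $\mathcal F$ contains these functions.

## 3. Reduction to the Gaussian Linear Model

Given $\mathcal D$, consider the model
$$y_i\sim N(X_i^{\mathsf T}\beta,\ v_i)\quad\text{independently},\qquad i=1,\dots,n.\tag{3.1}$$
After division by $v_i^{1/2}$, this is the ordinary linear model with unit variance. Its score $n^{-1/2}\sum_iX_iy_i/v_i$ has law $N(G\theta,G)$.

A *Gaussian procedure* $\psi$ is any measurable, possibly randomized, function of $y$ and the design $(X_i,v_i)_{i\le n}$. It may involve cross-validation, an exhaustive model search or any other computation. For $L\ge1$ define
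$$\eta(L)=(\kappa L\rho)^{1/2}+\{(\kappa L)^6/n\}^{1/8}.$$

**Theorem 2.** *Assume the conditions of Theorem 1. For every Gaussian procedure $\psi$ with at most $e^L$ possible outputs, there is a randomized rule $\psi^*$ such that, on $\mathcal E$,*
$$\sup_{\mathcal A}\big|P\{\psi^*(S)\in\mathcal A\mid\mathcal D\}-P\{\psi(y)\in\mathcal A\mid\mathcal D\}\big|\le C\eta(L).$$
*The rule $\psi^*$ is constructed from $\psi$, the design, $K$, $B$ and $\eta(L)$. It does not depend on $\beta$ or on the unknown nuisance functions.*

**Remark 5.** For every loss with values in $[0,1]$, the two procedures have risks within $C\eta(L)$ of each other. Error rates, coverage and power therefore transfer together. A report of $O(K)$ variables and $O(K)$ numbers, each with $O(\log n)$ digits, has $L=O(\kappa)$. In the setting of Remark 1, the error then tends to zero if
$$K\log(np)=o(n^{1/12})\qquad\text{and}\qquad D_0=o\{n^{1/2}/(\kappa^2\log n)\}.\tag{3.2}$$
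When $K$ and $\log p$ are polylogarithmic in $n$, the second condition is, up to logarithms, the usual $n^{1/2}$ complexity condition for doubly robust inference on a single scalar (Liu, Wang and Wang, 2023).

**Remark 6.** As an example, suppose $n\ge2p+2$ and the design has full column rank. Let $\psi$ be the knockoff+ filter of Barber and Candès (2015) at level $\alpha$, with any list longer than $2K$ replaced by the empty list. Then $\psi^*$ controls the false discovery rate among individual interactions at $\alpha+C\eta(\kappa)$. Its power is within $C\eta(\kappa)$ of the power of $\psi$ in (3.1).

The procedure $\psi$ may be very sensitive to non-normality, so one cannot simply apply it to the pseudo-outcomes. The proof instead shows that, over sparse coefficients, $\psi$ can be imitated by a mixture of smoothed Bayes rules. These rules are insensitive to entrywise small errors in the first two moments of $S$, which is the control that Theorem 1 provides.

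A bound on the output is needed even in the simplest trial. Let $p=n^2$, let $X_1,\dots,X_p$ be independent uniform signs, and let $\pi_1=1/2$. Let $Y=(A-1/2)\tilde Y$, where $\tilde Y\in\{-1,1\}$ has conditional mean $\tau(X)=n^{-1/2}X_j$ given $(X,A)$. Only the index $j$ is unknown. Here $\tilde Y$ is (2.1) with $m_a=0$ and $\omega_a=2$. With $v_i=1$, the score has conditional mean $G\theta$ and covariance $(1-1/n)G$.

**Theorem 3.** *In this trial there is a Gaussian procedure with at most $3^n$ outputs for which the following holds, with probability tending to one over the covariates. For every randomized rule based on the $n$ observations, there is an index $j$ under which the conditional output laws of the rule and the procedure differ by at least $0.08$ in total variation.*

## 4. Conditional Sequential Test over the Whole Path

For common selection methods the counterpart can be made explicit. Consider a rule that maps $s\in\mathbb R^{p+1}$ to one of at most $e^{2\kappa}$ labels $a$, or abstains. Each label carries an index set $I_a$ of size at most $K+1$. Call the rule *separable* if the event that it chooses $a$ has the form
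$$\{s_{I_a}\in E_a\}\cap\bigcap_{j\notin I_a}\{s_j\in E_{a,j}(s_{I_a})\}\tag{4.1}$$
for measurable sets. Its *report* is $(a,s_{I_a})$, or the abstention.

The first $K$ steps of forward selection are separable, with the ordered path as label. So is the lasso at a fixed penalty with a positive definite Gram matrix, by its optimality conditions. Its label is the signed active set, and it abstains if more than $K$ covariates are active.

Let $\hat\theta$ be the Dantzig selector (Candès and Tao, 2007). It minimizes $\|\vartheta\|_1$ subject to $\|S-G\vartheta\|_\infty\le C_0\ell^{1/2}$, where $C_0$ is a sufficiently large constant depending only on $B$. Put $\sigma=\eta(\kappa)/\kappa^{1/2}$, draw $\xi\sim N(0,I)$ independently, and define
$$\tilde S=S+\sigma^2\hat\theta+\sigma\xi,\qquad \tilde G=G+\sigma^2I .$$
This amounts to adding one artificial observation of vanishing weight for each coefficient.

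**Theorem 4.** *Assume the conditions of Theorem 1, and consider any separable rule, possibly depending on $\mathcal D$. On $\mathcal E$, the conditional law of its report at $\tilde S$ is within $C\eta(\kappa)$, in total variation, of the law of its report at a $N(\tilde G\theta,\tilde G)$ vector.*

We apply this to the selective max-$z$ test of Fithian et al. (2015). For $j\notin J$ let
$$T_{j\mid J}(s)=\frac{s_j-\tilde G_{jJ}\tilde G_{JJ}^{-1}s_J}{(\tilde G_{jj}-\tilde G_{jJ}\tilde G_{JJ}^{-1}\tilde G_{Jj})^{1/2}} .$$
Start from $J_0=\{0\}$, and for $k=1,\dots,K$ proceed as follows.

1. Let $j_k$ maximize $|T_{j\mid J_{k-1}}(\tilde S)|$ over $j\notin J_{k-1}$. Call the maximum $T_k$, and set $J_k=J_{k-1}\cup\{j_k\}$.
2. Let $S'\sim N(0,\tilde G)$. Condition on $S'_{J_{k-1}}=\tilde S_{J_{k-1}}$ and on $S'$ producing the selections $j_1,\dots,j_{k-1}$. Let $P_k$ be the conditional probability that $\max_j|T_{j\mid J_{k-1}}(S')|\ge T_k$.

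The conditional law in step 2 is a Gaussian restricted to a box; Fithian et al. discuss how to sample from it. The p-value $P_k$ tests the hypothesis $H_k$ that no interaction remains outside $J_{k-1}$.

Let $k_0$ be the first $k\ge0$ for which $J_k$ contains the support of $\beta$, with $k_0=K$ if there is none. Rejecting $H_1,\dots,H_{\hat k}$ makes $(\hat k-k_0)_+$ false rejections. For $0<\alpha<1$, with $\max\emptyset=0$, define
$$\hat k_1=\max\{k:P_1,\dots,P_k\le\alpha\},\qquad \hat k_2=\max\Big\{k:-\frac1k\sum_{i\le k}\log(1-P_i)\le\alpha\Big\}.$$
The second rule is ForwardStop (G'Sell et al., 2016).

**Theorem 5.** *Assume the conditions of Theorem 1. The joint law of the path and $(P_1,\dots,P_K)$ is within $C\eta(\kappa)$, in total variation, of a law under which $P_{k_0+1},\dots,P_K$ are independent and uniform given $k_0$ and the earlier p-values. Consequently*
$$P(\hat k_1>k_0)\le\alpha+C\eta(\kappa),\qquad E\Big\{\frac{(\hat k_2-k_0)_+}{\max(\hat k_2,1)}\Big\}\le\alpha+C\eta(\kappa).$$

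**Remark 7.** Under (3.2) the excess error vanishes uniformly in $\beta$. The number of steps may grow polynomially in $n$, and the number of covariates exponentially in a power of $n$. Coefficients of order $n^{-1/2}$ and ties between competing covariates are allowed. As in Qian et al., a rejection asserts that some interaction remains. It does not certify the particular covariate $j_k$.

## 5. Discussion

Under (A1)–(A3) and the stated growth conditions, an unmodeled nuisance function, unknown heteroscedasticity and discrete outcomes do not prevent the use of Gaussian theory for interactions. The comparison goes in one direction. The observed data may contain more information than (3.1), through structure that the list $\mathcal F$ does not capture.

The growth conditions are not claimed to be sharp. Theorem 2 allows $L$ up to nearly $n^{1/6}$, while Theorem 3 excludes only $L$ of order $n$. The general rule $\psi^*$ comes from a finite but very large computation. Total variation bounds control errors on average over selections, and say little conditionally on a very rare selection. We have not studied unbounded outcomes or finite-sample performance, and the constants in the algorithm were chosen for the proofs.

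## Appendix A. Proof of Theorem 1

The map $z\mapsto g_u(x,z)$ is bounded and Lipschitz, with constants depending only on $B$. By Brouwer's theorem, the projection of $z+g_u(x,z)$ onto $\mathcal Z$ has a fixed point. There the left side of (2.2) is at most zero, so a neighboring grid point satisfies (2.2).

In this appendix, $\bar E$ is expectation over a new pair $(O,U)$ given the pilot, with $z=z_U(X)$. The corresponding $L_2$ norm is $\|\cdot\|$.

**Lemma 1.** *With probability at least $1-2/n$, every test function $\chi$ and coordinate $b$ satisfy*
$$|\bar E(\chi R_b)|\le C(\delta\|\chi\|+\delta^2).$$

*Proof.* For fixed $z\in\mathcal Z$,
$$E(R_{m_a}\mid X)=\pi_a(\mu_a-m_a),\qquad E(R_{\omega_a}\mid X)=\pi_a(1/\pi_a-\omega_a).\tag{A.1}$$
Also $|\tilde Y|\le4B^2$, and $\operatorname{Var}(\tilde Y\mid X)\ge1/B$ because $\omega_a\ge1$. Hence $z+E(R\mid X)\in\mathcal Z$. Taking this point as $z'$ in (2.2) shows that each round multiplies the total capital by at most $1+1/N$ in conditional expectation. Let $q$ be the number of bets, so that $\log q\le CD$. By Markov's inequality, with probability at least $1-1/n$ every final capital satisfies $W_e\le3qn$.

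Fix a bet, and let $h_u$ be the value of $\gamma\chi R_b$ in round $u$. Write $E_{u-1}$ for expectation given the earlier rounds. Since $(1+h)^{-1}\le1-h+2h^2$ for $|h|\le1/2$, the variable
$$W_e^{-1}\exp\Big\{\sum_uE_{u-1}(h_u-2h_u^2)\Big\}$$
has mean at most one. With probability at least $1-1/n$, it is at most $qn$ for every bet. The sum in the exponent equals $N\bar E(\gamma\chi R_b-2\gamma^2\chi^2R_b^2)$. On both events, therefore,
$$\gamma\bar E(\chi R_b)\le C\gamma^2\|\chi\|^2+C\delta^2 .$$
Choose $\gamma$ with the sign of $\bar E(\chi R_b)$ and with $|\gamma|$ within a constant factor of $\min(1,\delta/\|\chi\|)$. ∎

Work on the event of Lemma 1. Note that $r\le\rho\le1$ and $(\ell/n)^{1/2}\le r$.

Suppose $\operatorname{err}(f_*)\le\zeta$, and let $h$ be $1$ or $x_j/v$. Apply the lemma to $h(f-z_{b'})$, and average over $f$ with the weights that attain $\operatorname{err}(f_*)$. By the triangle inequality, for all coordinates $b,b'$,
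$$|\bar E\{h(f_*-z_{b'})R_b\}|\le C(r^2+\delta\|f_*-z_{b'}\|).\tag{A.2}$$

*Bias.* A direct calculation gives
$$\bar E(\tilde Y\mid X,U)-\tau=d_0-d_1,\qquad d_a=\pi_a(1/\pi_a-\omega_a)(\mu_a-m_a).$$
Suppose $\operatorname{err}(\mu_a)\le\zeta$. Use (A.2) with $f_*=\mu_a$, $h=1$ and $b=b'=m_a$. By (A.1) and overlap,
$$\|\mu_a-m_a\|^2\le C(r^2+\delta\|\mu_a-m_a\|).$$
Thus $\|\mu_a-m_a\|\le Cr$ and $\|d_a\|\le Cr$. Next use (A.2) with $h=x_j/v$, $b'=m_a$ and $b=\omega_a$. This gives $|\bar E(X_jd_a/v)|\le Cr^2$.

If instead $\operatorname{err}(1/\pi_a)\le\zeta$, exchange the roles of the two coordinates. This gives $\|1/\pi_a-\omega_a\|\le Cr$ and the same two bounds on $d_a$.

The $j$th entry of $E(S\mid\mathcal D)-G\theta$ is $n^{-1/2}$ times a sum of $n$ copies of $X_j(d_0-d_1)/v$, independent given the pilot. By Bernstein's inequality and a union bound, with probability at least $1-C/n$ all entries are at most
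$$C(n^{1/2}r^2+r\ell^{1/2}+\ell n^{-1/2})\le C\rho$$
in absolute value. This proves i).

*Variance.* Use (A.2) with $f_*=\tau$, $h=1$ and $b=b'=t$. Since $\bar E(R_t\mid X,U)=\tau-t+d_0-d_1$, we obtain $\|\tau-t\|\le Cr$. Let $V=\operatorname{Var}(\tilde Y\mid X,U)$, with the pilot fixed. Then
$$\bar E(R_v\mid X,U)=V-v+(\tau-t+d_0-d_1)^2 .$$
Lemma 1 now gives, for $w=1/v$ and for every $w\in\mathcal F$,
$$|\bar E\{X_jX_kw^2(V-v)\}|\le Cr .\tag{A.3}$$
We have $\operatorname{Cov}(S\mid\mathcal D)-G=n^{-1}\sum_iX_iX_i^{\mathsf T}(V_i-v_i)/v_i^2$. Hoeffding's inequality and (A.3) give the first bound in ii), and Hoeffding's inequality gives the second. The third follows from (A1) and $v\le C$.

*Efficiency.* Let $\tilde Y^\circ$ be (2.1) with the forecasts $m_a$ but with $1/\pi_a$ in place of $\omega_a$. Then $\tilde Y'=\tilde Y^\circ-h_1(A-\pi_1)$ and $\operatorname{Cov}(\tilde Y^\circ,A\mid X,U)=h_2$, where
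$$h_1=\sum_a(f_a-m_a)/\pi_a,\qquad h_2=\sum_a(1/\pi_a-1)\,\bar E(R_{m_a}\mid X,U).$$
Hence
$$\operatorname{Var}(\tilde Y'\mid X)\ge\operatorname{Var}(\tilde Y^\circ\mid X,U)-2h_1h_2 .$$
Replacing each $1/\pi_a$ in $\tilde Y^\circ$, $h_1$ and $h_2$ by $\omega_a$ changes the right side by at most $Cr$ in $L_1$. After this replacement the first term is $V$. Moreover, $\bar E(X_jX_kw^2h_1h_2)$ becomes a signed sum of eight quantities $\bar E(\chi R_{m_a})$, each at most $Cr$ in absolute value. Together with (A.3), this gives
$$E\{w^2\operatorname{Var}(\tilde Y'\mid X)X_JX_J^{\mathsf T}\}\succeq\bar E(w^2vX_JX_J^{\mathsf T})-CKrI .$$
By the matrix Cauchy–Schwarz inequality, $\bar E(w^2vX_JX_J^{\mathsf T})\succeq H\Sigma_{JJ}^{-1}H$. Since $H\succeq cI$, iii) follows. ∎

## Appendix B. Proofs of Theorems 2 and 3

For Theorems 2 and 4 we condition on $\mathcal D$ and work on $\mathcal E$. We may assume that the relevant value of $\eta$ is below a small constant, since otherwise the claims are trivial. Then $Kr\le\kappa\rho\le\eta^2$ is small, and Theorem 1 ii) gives
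$$\Delta^{\mathsf T}G\Delta\ge c\|\Delta\|_2^2\quad\text{whenever }\|\Delta\|_1\le2(K+1)^{1/2}\|\Delta\|_2 .\tag{B.1}$$
Write $|\nabla^kF|_1$ for the sum of the absolute values of all entries of the $k$th derivative tensor of $F$.

**Lemma 2.** *Let $S^\circ\sim N(G\theta,G)$. Suppose that $F$ is three times continuously differentiable and*
$$|\nabla^kF(s)|_1\le\{\Lambda(1+\ell^{-1/2}\|s-G\theta\|_\infty)\}^k,\qquad k=1,2,3.$$
*Then $|EF(S)-EF(S^\circ)|\le C(\Lambda\rho+\Lambda^3n^{-1/2})$.*

*Proof.* Write $S=G\theta+d+n^{-1/2}\sum_iX_i\epsilon_i$. Here $\|d\|_\infty\le C\rho$, and the $\epsilon_i$ are independent, centered and bounded. We pass from $S$ to $S^\circ$ in three steps. At every intermediate point $s$, each coordinate of $s-G\theta$ is a bounded shift plus a sub-Gaussian variable with bounded parameter. So $1+\ell^{-1/2}\|s-G\theta\|_\infty$ has bounded moments of every fixed order.

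First, removing $d$ changes the expectation by at most $C\Lambda\rho$.

Second, replace the $\epsilon_i$ one at a time by centered normal variables with the same variances. In the Taylor expansion about the sum without the $i$th term, the terms of order at most two cancel in expectation. By Hölder's inequality the remainder is at most $C\Lambda^3n^{-3/2}$. This step costs $C\Lambda^3n^{-1/2}$ in total.

Third, interpolate linearly between the covariances $\Omega=\operatorname{Cov}(S\mid\mathcal D)$ and $G$. The derivative of the Gaussian expectation is $\tfrac12E\langle\nabla^2F,G-\Omega\rangle$, so this step costs $C\Lambda^2r$. Finally, $\Lambda^2r$ is the geometric mean of $\Lambda\rho$ and $\Lambda^3n^{-1/2}$. ∎

**Proof of Theorem 2.** Write $\eta=\eta(L)$. By (A1), $\|\beta\|_2^2\le BE\tau^2\le4B^3$. Consider all vectors with at most $K$ nonzero entries besides the intercept and with squared norm at most $4B^3n$. This set has a $1/n$-net $\Theta$ in the $\ell_1$ norm with $\log|\Theta|\le C\kappa$. Let $Q_\vartheta$ be the law (3.1) with $\beta=n^{-1/2}\vartheta$.

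*Step 1: smoothed Bayes rules.* Let $\nu$ be a prior on $\Theta$ with $\nu(\vartheta)\ge1/(n|\Theta|)$ for all $\vartheta$. Let $u(\vartheta,a)\in[0,1]$ be a utility, where $a$ ranges over the outputs of $\psi$. The Gaussian posterior depends on $y$ only through the score $s$:
$$\nu_s(\vartheta)\propto\nu(\vartheta)\exp(\vartheta^{\mathsf T}s-\vartheta^{\mathsf T}G\vartheta/2).$$
Put $u_a(s)=\sum_\vartheta\nu_s(\vartheta)u(\vartheta,a)$ and $\lambda=L/\eta\ge1$. The smoothed Bayes rule chooses $a$ with probability proportional to $\exp\{\lambda u_a(s)\}$. This distribution maximizes expected utility plus $1/\lambda$ times entropy. Its posterior expected utility is therefore at least $\max_au_a(s)-\eta$. In particular, its Bayes utility is at least that of $\psi$ minus $\eta$.

Let $\mathcal R$ be the set of finite mixtures of such rules.

*Step 2: every rule in $\mathcal R$ is smooth.* Choose $\vartheta_0\in\Theta$ with $\|\vartheta_0-\theta\|_1\le1/n$, and put $\Delta=\vartheta-\vartheta_0$. This vector has at most $2K+1$ nonzero entries. By (B.1),
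$$\nu_s(\vartheta)\le\frac{\nu_s(\vartheta)}{\nu_s(\vartheta_0)}\le\exp\big\{C\kappa+\|\Delta\|_1\|s-G\vartheta_0\|_\infty-c\|\Delta\|_1^2/K\big\}.$$
Let $R_s=C'K(\ell^{1/2}+\|s-G\theta\|_\infty)$, with $C'$ a large constant. When $\|\Delta\|_1\ge R_s$, the right side is at most $|\Theta|^{-1}\exp(-c'\|\Delta\|_1^2/K)$. Hence
$$\sum_\vartheta\nu_s(\vartheta)\|\vartheta-\vartheta_0\|_1^k\le CR_s^k,\qquad k\le3 .$$
The tensor $\nabla^ku_a(s)$ is the joint cumulant, under $\nu_s$, of $u(\vartheta,a)$ and $k$ copies of $\vartheta$. Cumulants of order at least two are unchanged by shifts. So $|\nabla^ku_a(s)|_1\le CR_s^k$.

Apply the same cumulant formula to a distribution on unit vectors. It shows that, for any set $\mathcal A$ of outputs, the first three derivatives of
$$w\mapsto\sum_{a\in\mathcal A}e^{w_a}\Big/\sum_ae^{w_a}$$
have $|\cdot|_1$ norm at most $C$. By the chain rule, the probability $F(s)$ that a smoothed Bayes rule chooses an output in $\mathcal A$ satisfies $|\nabla^kF(s)|_1\le C(\lambda R_s)^k$. Mixing preserves this bound. Thus Lemma 2 applies to every rule in $\mathcal R$ with $\Lambda=C\kappa L/\eta$, and gives
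$$|EF(S)-EF(S^\circ)|\le C\Big\{\frac{\kappa L\rho}{\eta}+\frac{(\kappa L)^3}{\eta^3n^{1/2}}\Big\}\le C\eta .\tag{B.2}$$

*Step 3: some rule in $\mathcal R$ imitates $\psi$.* Consider the game in which one player chooses $\phi\in\mathcal R$, the other chooses a pair $(\vartheta,\mathcal A)$, and the first pays
$$Q_\vartheta(\psi\in\mathcal A)-Q_\vartheta(\phi\in\mathcal A).$$
The second player has finitely many pure strategies. A mixed strategy determines a prior $\nu'$ and a utility $u(\vartheta,a)=P(a\in\mathcal A\mid\vartheta)$. The expected payment is the difference between the Bayes utilities of $\psi$ and $\phi$.

Mix $\nu'$ with the uniform prior, giving the latter weight $1/n$, and respond with the rule of Step 1. The expected payment is then at most $\eta+2/n$. By the minimax theorem, some $\psi^*\in\mathcal R$ pays at most $\eta+3/n$ against every pair. The multiplicative weights algorithm (Freund and Schapire, 1999) finds such a mixture in finitely many steps, so $\psi^*$ can be taken measurable in the design.

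Finally, $Q_\theta$ and $Q_{\vartheta_0}$ are within $C/n$ in total variation. So $\psi^*(S^\circ)$ and $\psi(y)$ are within $\eta+C/n$. Combining this with (B.2) proves the theorem. ∎

**Proof of Theorem 3.** Let $\psi(y)=a$, where $a_i=\operatorname{sign}(y_i)1_{|y_i|>1}$. Let $\mathcal A_j$ be the set of $a\in\{-1,0,1\}^n$ that have between $n/4$ and $n/3$ nonzero entries and satisfy $\sum_iX_{ij}a_i>0$. Write $\Phi$ for the standard normal distribution function.

In the Gaussian model with index $j$, the products $X_{ij}a_i$ are independent and identically distributed. Their mean is $\{2\Phi'(1)+o(1)\}n^{-1/2}$, and their second moment tends to $2\Phi(-1)\in(1/4,1/3)$. Hence
$$P(\psi\in\mathcal A_j)\to\Phi\big[2\Phi'(1)/\{2\Phi(-1)\}^{1/2}\big]>0.80 .$$

In the trial, the treatments are independent of $(X,\tilde Y)$ and their law does not depend on $j$. So any rule is equivalent to a randomized function of $b=(\tilde Y_i)_{i\le n}$. Under index $j$, the vector $b$ has probability $2^{-n}w_j(b)$, where $w_j(b)=\prod_i(1+n^{-1/2}X_{ij}b_i)$.

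Since $2^{-n}\sum_bw_j(b)^2=(1+1/n)^n\le3$, truncating $w_j$ at $n^{1/4}$ loses probability at most $3n^{-1/4}$. The probability that the rule falls in $\mathcal A_j$, averaged over $j$, is therefore at most
$$3n^{-1/4}+\max_{a,b}\ \frac1p\sum_{j=1}^p\min\{w_j(b),n^{1/4}\}\,1_{a\in\mathcal A_j}.$$
There are $6^n$ pairs $(a,b)$, and the $p=n^2$ columns of covariates are independent. By Hoeffding's inequality, with probability tending to one all these averages are within $2n^{-1/4}$ of their expectations over the covariates.

Each expectation is zero unless $a$ has between $n/4$ and $n/3$ nonzero entries. In that case it is at most $P(\sum_i\varepsilon_ia_i>0)$, where the $\varepsilon_i$ are independent signs with means $n^{-1/2}b_i$. By the Berry–Esseen theorem, this is at most $\Phi(3^{-1/2})+o(1)$, uniformly in $(a,b)$. Since $\Phi(3^{-1/2})<0.72$, the claim follows. ∎

## Appendix C. Proofs of Theorems 4 and 5

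**Lemma 3.** *For a separable rule and a measurable set $\mathcal A$ of reports, let $F(s)$ be the probability that the report at $s+\sigma\xi$ lies in $\mathcal A$. Then $|\nabla^kF(s)|_1\le C(\kappa\ell^{1/2}/\sigma)^k$ for $k=1,2,3$.*

*Proof.* Taking complements if necessary, assume that $\mathcal A$ excludes abstention. All bounds below are on the event that a label $a$ is chosen.

By (4.1), the coordinates of $\xi$ are independent given the report. Those in $I_a$ are determined. Each other $\xi_j$ is a standard normal variable conditioned on a set of probability $e^{-y_j}$, say. Put $\Gamma=\sum_{j\notin I_a}y_j$.

For a fixed label, the probability that it is chosen, given $\xi_{I_a}$, is at most $e^{-\Gamma}$. Summing over labels gives
$$P(\Gamma>2\kappa+x)\le e^{-x},\qquad x\ge0.\tag{C.1}$$

Let $\mathrm{He}_k$ be the $k$th Hermite polynomial, and put $h_{jk}=E\{\mathrm{He}_k(\xi_j)\mid\text{report}\}$ for $k=1,2,3$. Consider $j\notin I_a$.

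If $y_j\le1$, use $E\,\mathrm{He}_k(\xi_j)=0$ to integrate over the complement of the conditioning set, which has probability at most $y_j$. Splitting at $|\xi_j|=2\ell^{1/2}$ gives $|h_{jk}|\le C(y_j\ell^{k/2}+1/p)$.

If $y_j>1$, the conditional probability of $|\xi_j|>x$ is at most $2\exp(y_j-x^2/2)$. This gives $|h_{jk}|\le Cy_j^k$.

Adding the coordinates in $I_a$, we obtain
$$M_k:=\sum_j|h_{jk}|\le C\,\Xi^k,\qquad \Xi=\ell^{1/2}(1+\Gamma)+K(1+\|\xi\|_\infty).$$
Differentiating the Gaussian density gives, for a multi-index $\iota$ of order $k$,
$$\partial^\iota F(s)=\sigma^{-k}E\Big\{1_{\text{report}\in\mathcal A}\prod_j\mathrm{He}_{\iota_j}(\xi_j)\Big\}.$$
Condition on the report and use independence. For $k=1,2,3$ respectively, $\sigma^k|\nabla^kF|_1$ is at most the expectation of
$$M_1,\qquad M_1^2+M_2,\qquad M_1^3+3M_1M_2+M_3 .$$
Each of these is at most $C\,\Xi^k$. By (C.1) and $E\|\xi\|_\infty^k\le C\ell^{k/2}$, the expectation of $\Xi^k$ is at most $C(\kappa\ell^{1/2})^k$. ∎

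**Proof of Theorem 4.** Write $\eta=\eta(\kappa)$. By Theorem 1 i) and Hoeffding's inequality, $\|S-G\theta\|_\infty\le C_0\ell^{1/2}$ with probability at least $1-1/n$. On this event $\theta$ is feasible for the Dantzig selector. Then $\Delta=\hat\theta-\theta$ satisfies
$$\|\Delta\|_1\le2(K+1)^{1/2}\|\Delta\|_2,\qquad \|G\Delta\|_\infty\le2C_0\ell^{1/2}.$$
By (B.1), $\|\Delta\|_2\le C\kappa^{1/2}$.

Given $S$, the laws $N(S+\sigma^2\hat\theta,\sigma^2I)$ and $N(S+\sigma^2\theta,\sigma^2I)$ differ by at most $\sigma\|\Delta\|_2$ in total variation. Replacing $\tilde S$ by $S+\sigma^2\theta+\sigma\xi$ therefore costs at most $C\sigma\kappa^{1/2}+1/n\le C\eta$.

By Lemma 3, Lemma 2 applies to $s\mapsto F(s+\sigma^2\theta)$ with $\Lambda=C\kappa^2/\eta$. Replacing $S$ by $S^\circ$ thus costs at most $C\eta$, as in (B.2). Finally, $S^\circ+\sigma^2\theta+\sigma\xi$ has law $N(\tilde G\theta,\tilde G)$. ∎

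**Proof of Theorem 5.** Given $\mathcal D$, the path and all the p-values are functions of the report of $K$-step forward selection. By Theorem 4 and $P(\mathcal E)\ge1-C/n$, it suffices to prove the exact statements when $\tilde S\sim N(\tilde G\theta,\tilde G)$. For this we recall the argument of Fithian et al. (2015).

Let $\mathcal G_k$ be generated by $j_1,\dots,j_k$ and $\tilde S_{J_k}$. Then $P_k$ is $\mathcal G_k$-measurable and $k_0$ is a stopping time. If a fixed set $J$ contains the support of $\theta$, the law of $\tilde S$ given $\tilde S_J$ does not depend on $\theta$. Hence, on $\{k>k_0\}$, the law of $T_k$ given $\mathcal G_{k-1}$ is the one used to define $P_k$. It is continuous because $\tilde G$ is nonsingular. So $P_k$ is uniform given $\mathcal G_{k-1}$ on that event.

This proves the independence statement and the bound for $\hat k_1$. Theorem 1 of G'Sell et al. (2016) states that ForwardStop has false discovery rate at most $\alpha$ when the null p-values are independent, uniform and independent of the others. Applying it conditionally on $k_0$ and $P_1,\dots,P_{k_0}$ gives the bound for $\hat k_2$. ∎

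## References

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* **43**, 2055–2085.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35**, 2313–2351.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34**, 2061–2076.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41**, 2786–2819.

Fithian, W., Taylor, J., Tibshirani, R. and Tibshirani, R. J. (2015). Selective sequential model selection. arXiv:1512.02565.

Freund, Y. and Schapire, R. E. (1999). Adaptive game playing using multiplicative weights. *Games Econom. Behav.* **29**, 79–103.

Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V. and Wieder, U. (2022). Omnipredictors. *Proc. ITCS*.

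G'Sell, M. G., Wager, S., Chouldechova, A. and Tibshirani, R. (2016). Sequential selection procedures and false discovery rate control. *J. R. Stat. Soc. B* **78**, 423–444.

Hébert-Johnson, U., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *Proc. ICML*.

Jung, C., Lee, C., Pai, M., Roth, A. and Vohra, R. (2021). Moment multicalibration for uncertainty estimation. *Proc. COLT*.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* **35**, 1419–1455.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* **44**, 907–927.

Liu, L., Wang, X. and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity. arXiv:2305.04174.

Nakamura, T. (2026). Selective inference for pruned interaction trees with known unequal variances in randomized trials. arXiv:2611.01134.

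Perry, R., Panigrahi, S. and Witten, D. (2026). Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514.

Qian, M., Chakraborty, B., Maiti, R. and Cheung, Y. K. (2019). A sequential significance test for treatment by covariate interactions. arXiv preprint.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* **89**, 846–866.

Tian, X. and Taylor, J. (2017). Asymptotics of selective inference. *Scand. J. Stat.* **44**, 480–499.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.* **46**, 679–710.

Tibshirani, R. J., Rinaldo, A., Tibshirani, R. and Wasserman, L. (2018). Uniform asymptotic inference and the bootstrap after model selection. *Ann. Statist.* **46**, 1255–1287.

Torgersen, E. N. (1970). Comparison of experiments when the parameter space is finite. *Z. Wahrsch. Verw. Gebiete* **16**, 219–249.

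van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *Proc. AISTATS*.

Young, E. H. and Shah, R. D. (2024). Sandwich boosting for accurate estimation in partially linear models for grouped data. *J. R. Stat. Soc. B* **86**, 1286–1311.

Zhao, Q., Small, D. S. and Ertefaie, A. (2022). Selective inference for effect modification via the lasso. *J. R. Stat. Soc. B* **84**, 382–413.
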